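# Sharp limits of abnormal source identification for parabolic distributed parameter systems with moving fronts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive observer of Feng and Li identifies an abnormal spatio-temporal (S-T) source in a parabolic distributed parameter system (DPS) up to a truncation error. For a step-shaped source and $n$ sensors, this error is at least of order $n^{-1/2}$. This paper determines, up to constant factors, how far it can be reduced. The system is one-dimensional, with constant coefficients, a nonpositive reaction coefficient and Dirichlet conditions. The source is piecewise constant in space, with separated jumps of size bounded below. Its unknown levels and jump positions have $r$ bounded time derivatives. Let $n$ be sufficiently large, let the point sensors have errors at most $\delta\le n^{-2r-1}$, and put $\Lambda=1+\ln(1/(\delta n^{2r+1}))$. The optimal worst-case ultimate $L^2$ error, over all estimators and sensor placements, has order $(n\sqrt\Lambda)^{-r}$ in real time and $(n\Lambda)^{-r}$ off line. The transition occurs at a delay of order $1/(n^2\Lambda)$. Equally spaced sensors attain both rates.

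## I. Introduction

A fault in a thermal or transport-reaction process often occupies a zone whose strength and edges change with time. Feng and Li [1] proposed to identify such an S-T source from finitely many outputs. They built an adaptive observer on the first $m$ modes, with $m$ at most the number of sensors, and proved that its error is uniformly ultimately bounded. Their least accurate example is a Heaviside source, for which they use the modal truncation error, called the "Ideal RMSE", as a benchmark. They leave open how to place the sensors and tune the estimator for the best performance.

The closest earlier results fall into two groups.

- *Discontinuous sources and sparse data.* Hettlich and Rundell [2] identify a fixed source region, and Rundell and Zhang [3] a class of separable sources, from the flux at two boundary points. Gu, Zhang and Zhang [4] identify a fixed region with one moving sensor. Bianchi et al. [5] let the region change at prescribed instants, and prove uniqueness and convergence of a sequential method. These works use boundary data in two dimensions. They do not treat continuously moving edges or give matching error bounds in the number of sensors.
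- *Inverse heat conduction.* A signal of frequency $\omega$ is damped by $e^{-d\sqrt{\omega/2}}$ over a distance $d$. This underlies the stability theory of the sideways heat equation [6], [7], and also the off-line logarithm below. The benefit of future measurements is familiar from Beck's method [8]. These problems are linear, and the unknown acts at a known, fixed place.

Here the source has an unknown number of jumps, called fronts, which move and may cross the sensors. For this class the paper gives:

- matching upper and lower bounds in both the number of sensors and the noise level;
- the order of the delay that separates real-time from off-line accuracy;
- convergence of the error to zero, without noise, for a fixed and sufficiently large number of sensors.

The front estimate uses power-series solutions of the heat equation, as in motion planning [9] and modulating-function fault diagnosis [10]. The additional difficulty is that equally spaced sensors miss infinitely many modes, which a passing front can excite. A reflection argument controls these modes by the noise level alone.

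Section II states the problem and Section III defines the estimator. Section IV proves the bounds. Section V compares them with [1], and Section VI concludes.

## II. Preliminaries and problem statement

### A. System description

Consider, for $0<z<\pi$ and $t>0$,

$$\mathcal Lx:=x_t-x_{zz}-a_1x_z-a_3x=f,\qquad x(0,t)=x(\pi,t)=0,\tag{1}$$

with outputs

$$y_i(t)=x(z_i,t)+\eta_i(t),\qquad |\eta_i(t)|\le\delta,\qquad 1\le i\le n.\tag{2}$$

The constants $a_1\in\mathbb R$ and $a_3\le0$ are known. The initial state is an unknown element of $L^2(0,\pi)$. This is the Dirichlet case of the model in [1], after rescaling and subtracting the response to the known input.

Put $\mu=a_1^2/4-a_3\ge0$. For any center $(\bar z,\bar t)$,

$$E=e^{a_1(z-\bar z)/2+\mu(t-\bar t)}\quad\text{satisfies}\quad(\partial_t-\partial_z^2)(Ev)=E\,\mathcal Lv.\tag{3}$$

A bounded source defined for all real times has the *steady response*

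$$x_f(z,t)=\int_0^\infty\!\!\int_0^\pi e^{a_1(z'-z)/2-\mu\sigma}\mathcal K_\sigma(z,z')f(z',t-\sigma)\,dz'\,d\sigma.\tag{4}$$

Here $\mathcal K_\sigma$ is the Dirichlet heat kernel. It decays exponentially in $\sigma$ and satisfies $0\le\mathcal K_\sigma\le(4\pi\sigma)^{-1/2}e^{-(z-z')^2/4\sigma}$. Both $x_f$ and $\partial_zx_f$ are bounded and continuous.

We also use the standard interior estimate. If $\mathcal Lv=0$ and $|v|\le S$ on $[z-R,z+R]\times[t-R^2,t]$, with $R\le1$, then

$$|\partial_z^mv(z',t)|\le CSR^{-m}\qquad(|z'-z|\le R/2,\ m=1,2).\tag{5}$$

Fix an integer $r\ge1$ and constants $L>0$ and $0<\rho\le\min(1,L)$. Let $\mathcal F$ consist of the sources

$$f(z,t)=b_j(t)\quad\text{for } s_j(t)<z<s_{j+1}(t),\qquad 0\le j\le k,\quad t\in\mathbb R,$$

where $k\ge0$ is arbitrary, $s_0=0$, $s_{k+1}=\pi$, and

$$s_{j+1}-s_j\ge\rho,\quad |b_j-b_{j-1}|\ge\rho,\quad |b_j|\le L,\quad \|b_j^{(m)}\|_\infty,\ \|s_j^{(m)}\|_\infty\le L\ \ (1\le m\le r).$$

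Derivatives are understood weakly.

**Assumption 1.** The source is bounded and coincides with a member of $\mathcal F$ for all sufficiently large $t$.

This allows a source that is switched on abruptly. Every member of $\mathcal F$ is Lipschitz in time with values in $L^1(0,\pi)$, and it satisfies Assumptions 2 and 3 of [1].

**Remark 1.** Some restriction such as separation is unavoidable. On each interval into which the sensors cut the rod, choose a function that is constant on each third, has maximum modulus $L$, and is orthogonal to all solutions of $p''-a_1p'+a_3p=0$. By Green's identity, the resulting stationary source has zero steady output. Its squared norm is at least $\pi L^2/3$ for every $n$.

### B. Problem statement

An *estimator with delay* $\ell\in[0,\infty]$ is any deterministic rule that computes $\hat f(\cdot,t)\in L^2(0,\pi)$ from the outputs up to time $t+\ell$. Real-time estimation is the case $\ell=0$. The problem is to determine

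$$\mathcal E(n,\delta,\ell)=\inf\ \sup\ \limsup_{t\to\infty}\|\hat f(\cdot,t)-f(\cdot,t)\|_2.$$

The infimum is over placements of at most $n$ sensors and estimators with delay $\ell$. The supremum is over sources satisfying Assumption 1, initial states, and errors as in (2).

Throughout, $c$, $C$ and the constants implied by $O(\cdot)$ and $\asymp$ depend only on $a_1,a_3,r,L,\rho$.

## III. Inverse S-T model design

Place the sensors at $z_i=id$, where $d=\pi/(n+1)$. At time $t$, choose

$$f^{[t]}\in\operatorname*{argmin}_{\tilde f\in\mathcal F}\ \sup_{t/2\le t'\le t+\ell}\ \max_i|y_i(t')-x_{\tilde f}(z_i,t')|,\qquad \hat f(\cdot,t)=f^{[t]}(\cdot,t).\tag{6}$$

The class $\mathcal F$ is invariant under time shifts. Since $k\le\pi/\rho$, it is compact under locally uniform convergence of the fronts and levels. By (4), each value $x_f(z,t)$ is continuous in this topology. The objective in (6) is therefore lower semicontinuous, and a minimizer exists. The rule requires neither $k$ nor $\delta$.

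**Lemma 1.** Suppose that $\|f(\cdot,0)-\tilde f(\cdot,0)\|_2\le\varepsilon$ whenever $f,\tilde f\in\mathcal F$ have steady outputs differing by at most $2\delta$ at all times $t\le\ell$. Then the ultimate error of (6) is at most $\varepsilon$.

**Proof.** Let $f\in\mathcal F$ eventually equal the true source. Then $x-x_f\to0$ uniformly, so the minimum in (6) is at most $\delta+o(1)$. Hence the steady outputs of $f$ and $f^{[t]}$ differ by at most $2\delta+o(1)$ between $t/2$ and $t+\ell$.

Take times $t_m\to\infty$ along which the error tends to its upper limit. Shift $t_m$ to zero and extract convergent subsequences of both sources. The hypothesis applies to the two limits. ∎

## IV. Theoretical analysis

Two auxiliary lemmas are needed. They are proved in the Appendix.

**Lemma 2.** Let $v$ be even in $\zeta$ and solve $v_t=v_{\zeta\zeta}$ on $[-d,d]\times[t-d^2,t]$. If $|v|\le\eta$ on the lines $\zeta=0,\pm d$, then $|v(\cdot,t)|\le C\eta$.

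**Lemma 3.** Let $D>0$, let $N\ge1$ be an integer, and put $T=D^2/N$. There are smooth probability densities $g$ of two kinds:

- a *causal kernel*, supported in $[0,T]$, with scale $\tau=T$;
- a *two-sided kernel*, supported in $[-3T,3T]$, with scale $\tau=T/N$.

With $\|v\|_\tau=\int(1+|t|/\tau)^r|v(t)|\,dt$, both satisfy $\|g\|_\tau\le C$ and

$$\sum_{m\ge1}\frac{\xi^{2m}}{(2m)!}\|g^{(m)}\|_\tau\le C\left[(1-2\xi/D)^{-N-1}-1\right]^2\qquad(0\le\xi<D/2).\tag{7}$$

We also record an elementary identity. If $Qu=g*u$ for a probability density $g$, then

$$u=\sum_{l=0}^{r-1}(1-Q)^lQu+(1-Q)^ru,\qquad |(1-Q)^ru|\le\Big(\int|t|g(t)\,dt\Big)^r\|u^{(r)}\|_\infty.\tag{8}$$

The inequality holds because $(1-Q)^ru$ is an average of $r$-fold differences of $u$.

**Theorem 1.** There are constants $n_0\in\mathbb N$ and $C_0$, depending only on $a_1,a_3,r,L,\rho$, such that the following holds for $n\ge n_0$.

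(a) Let $0<\delta\le n^{-2r-1}$ and $\Lambda=1+\ln\dfrac1{\delta n^{2r+1}}$. Then

$$\mathcal E(n,\delta,\ell)\asymp\begin{cases}(n\sqrt\Lambda)^{-r},&0\le\ell\le\dfrac1{512\,n^2\Lambda},\\[3mm](n\Lambda)^{-r},&\dfrac{C_0}{n^2\Lambda}\le\ell\le\infty.\end{cases}$$

The estimator (6) attains both orders.

(b) If $n^{-2r-1}<\delta\le n_0^{-2r-1}$, then $\mathcal E(n,\delta,\ell)\asymp\delta^{r/(2r+1)}$ for every $\ell$.

### A. Proof of the lower bounds

Fix any placement and any estimator. We use only the sources $\rho H(s(t)-z)$ with $1\le s\le2$, where $H$ is the Heaviside function. Each is started from its steady response. Below, $c_1>0$ is a sufficiently small constant.

Some open subinterval of $[1,2]$ of length $1/(2n)$ contains no sensor. Let $z_*$ be its midpoint. For $\epsilon\le1/(8n)$, every sensor is at distance at least $1/(8n)$ from $[z_*-\epsilon,z_*+\epsilon]$.

*Arbitrary delay.* For $\omega\ge1$, let $f^\pm\in\mathcal F$ have the fronts

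$$s^\pm(t)=z_*\pm\epsilon\cos\omega t,\qquad\epsilon=c_1\omega^{-r}.$$

The difference $h=f^+-f^-$ changes sign after half a period, so its time average vanishes. It is Lipschitz into $L^1$ with constant $2\epsilon\omega$. Its Fourier coefficients in time therefore satisfy $h_0=0$ and $\|h_m\|_1\le\pi\epsilon/|m|$.

Put $\kappa=\sqrt{\mu+\mathrm im\omega}$, so that $\operatorname{Re}\kappa\ge\sqrt{|m|\omega/2}$. The Green function at frequency $m\omega$ is

$$e^{a_1(z'-z)/2}\,\frac{\sinh(\kappa\min(z,z'))\,\sinh(\kappa(\pi-\max(z,z')))}{\kappa\sinh\kappa\pi}.$$

Its modulus is at most $C|\kappa|^{-1}e^{-|z-z'|\operatorname{Re}\kappa}$. Summing over $m\ne0$ shows that, at distance $\xi\ge0$ from $[z_*-\epsilon,z_*+\epsilon]$,

$$|x_{f^+}-x_{f^-}|\le Cc_1\omega^{-r-1/2}e^{-\xi\sqrt{\omega/2}}.\tag{9}$$

In case (a), take $\omega=128n^2\Lambda^2$. At every sensor, (9) is then at most $Cc_1n^{-2r-1}e^{-\Lambda}\le\delta$. In case (b), take instead $z_*=3/2$ and $\omega=\delta^{-2/(2r+1)}$. Then (9) is at most $\delta$ everywhere.

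In both cases one output record is admissible for both sources. Their $L^2$ distance equals $\rho\sqrt{2\epsilon}$ at arbitrarily late times. Thus one of them has ultimate error at least $c\omega^{-r/2}$. This gives $c(n\Lambda)^{-r}$ in (a) and $c\delta^{r/(2r+1)}$ in (b).

*Short delay.* In case (a), put $\tau=1/(512n^2\Lambda)$ and $\epsilon=c_1\tau^r$, and suppose $\ell\le\tau$. Fix a smooth $\phi$ supported in $(0,1)$, with $0\le\phi\le1=\phi(1/2)$. Every sequence $\beta_m\in\{0,1\}$ defines an admissible front

$$s(t)=z_*+\epsilon\sum_{m\ge0}\beta_m\phi(t/\tau-2m).$$

During $[2m\tau,2(m+1)\tau)$, supply the output that would occur if only the pulses with index less than $m$ were present. By (4), this requires a sensor error of at most

$$C\epsilon\int_0^{2\tau}\sigma^{-1/2}e^{-1/(256n^2\sigma)}\,d\sigma\le Cc_1\tau^{r+1/2}e^{-\Lambda}\le\delta.$$

The estimate at time $(2m+\frac12)\tau$ then depends only on $\beta_0,\dots,\beta_{m-1}$. At that time, the two choices of $\beta_m$ give profiles at distance $\rho\sqrt\epsilon$. Choose each $\beta_m$ in turn so that the error is at least half this distance. The ultimate error is then at least $c(n\sqrt\Lambda)^{-r}$. ∎

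### B. Proof of the upper bounds

Consider case (a), with equally spaced sensors. Put $\gamma=\delta n^{2r+1}=e^{1-\Lambda}$, so that $\delta\le\gamma d^{2r+1}\le d^3$. Every requirement below that $d$ be small is independent of $\delta$.

Let $f,\tilde f\in\mathcal F$, and write $h=f-\tilde f$ and $w=x_f-x_{\tilde f}$. In view of Lemma 1, assume that

$$|w(z_i,t)|\le2\delta\qquad\text{for all } i \text{ and all } t\in I=(-\infty,t_*].$$

This also holds at $z_0=0$ and $z_{n+1}=\pi$.

**Step 1: coarse localization.** In each cell, compare $\pm w$ with the supersolution $2\delta+2L(z-z_i)(z_{i+1}-z)$, letting the initial time tend to $-\infty$. This gives $|w|\le Cd^2$ for times in $I$.

Let $\psi_i$ be the piecewise linear hat of height one on $[z_{i-1},z_{i+1}]$. For $t\in I$, take a smooth probability density $\chi$ supported in $[t-d^{3/2},t]$, with $\|\chi'\|_1\le Cd^{-3/2}$. Integration by parts gives

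$$\iint h\psi_i\chi=\iint w\,(-\psi_i\chi'+a_1\psi_i'\chi-a_3\psi_i\chi)-\frac1d\int\big(w(z_{i-1},\cdot)-2w(z_i,\cdot)+w(z_{i+1},\cdot)\big)\chi.$$

The right side is $O(d^{3/2})$. Since $h$ is Lipschitz into $L^1$,

$$\Big|\int h(z,t)\psi_i(z)\,dz\Big|\le Cd^{3/2}.\tag{10}$$

If $h(\cdot,t)$ is constant on an interval of length $3d$, that constant is therefore $O(d^{1/2})$. Jumps have size at least $\rho$, so each front of either source lies within $3d$ of a front of the other. By separation, the sources have equally many fronts, matched in order. It follows that $|b_j-\tilde b_j|\le Cd^{1/2}$.

Between $s_j$ and $\tilde s_j$, the function $h$ is constant with modulus at least $\rho/2$. Sum (10) over the boundedly many hats meeting this interval. They add up to one on it, so

$$|s_j(t)-\tilde s_j(t)|\le Cd^{3/2}\qquad(t\in I).\tag{11}$$

**Step 2: the states agree to order $\delta$ away from the fronts.** Define

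$$G(R)=\{(z,t):\ t\in I,\ |z-s_j(t)|\ge Rd\ \text{ for } 0\le j\le k+1\}.$$

We claim that

$$|w|+d|w_z|+d^2|w_{zz}|\le C\delta\quad\text{on } G(12).\tag{12}$$

By (11), $h$ is locally independent of $z$ on $G(1)$, so $\mathcal Lw_z=0$ there. Likewise, $U(z,t)=w(z+d,t)-w(z,t)$ satisfies $\mathcal LU=0$ when both points lie in the same zone of $G(1)$. We repeatedly use that, for small $d$, fronts move by less than $d$ in time $O(d^2)$.

Take $(z,t)\in G(5)$ and write $z=z_i+\zeta$ with $0\le\zeta\le d$. Let $V=EU$, with $E$ from (3) centered at $(z,t)$. Then $V$ solves the heat equation on $[z_{i-1},z_{i+2}]\times[t-d^2,t]$ and is $O(\delta)$ at the sensors. Apply Lemma 2 to its even parts about $z_i$ and $z_{i+1}$. At time $t$ this gives

$$V(z-d)=-V(z_{i+1}-\zeta)+O(\delta)=V(z+d)+O(\delta).$$

Thus $Y(z,t)=U(z+d,t)-e^{-a_1d}U(z-d,t)$ is $O(\delta)$ on $G(5)$. Since $\mathcal LY=0$ there, (5) yields

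$$|Y_z|\le C\delta/d\quad\text{on } G(7).\tag{13}$$

Let $S=\sup_{G(10)}|w_z|<\infty$. Let $K\ge4$ be an integer to be fixed, and take $d$ small in terms of $K$. The constants $C$ in (14) and (15) do not depend on $K$.

Starting from $(z,t)\in G(10)$, move away from the nearest $s_j(t)$ in steps of length $d$. Let $q_l$ be the value of $w_z$ after $l$ steps, for $0\le l\le K+3$. The corresponding point lies in $G(10+l)$. By (13),

$$q_{l+1}-q_l=e^{\pm a_1d}(q_{l+3}-q_{l+2})+O(\delta/d)\qquad(0\le l\le K).$$

Iterating this relation and summing the differences gives

$$|q_0|\le CK\max_{K+1\le l\le K+3}|q_l|+CK^2\delta/d.\tag{14}$$

At each of the last three points, the backward box of radius $Kd$ and duration $K^2d^2$ lies in $G(10)$. Applying (5) to $w_z$ shows that $|w_{zzz}|\le CS/(Kd)^2$ within distance $2d$ of that point. This interval contains three consecutive sensors. By the mean value theorem, it contains a point where $w_z=O(\delta/d)$ and a point where $w_{zz}=O(\delta/d^2)$. Hence

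$$|q_l|\le C\delta/d+CS/K^2\qquad(K+1\le l\le K+3).\tag{15}$$

Together, (14) and (15) give $S\le CS/K+CK^2\delta/d$. Fix $K$ so large that the first term is at most $S/2$. Then $S\le C\delta/d$. Integration from the nearest sensor, and (5), give the other two bounds in (12).

**Step 3: the levels.** Let $Q$ be the average over the preceding time interval of length $\tau_0=\gamma^{1/2}d^2$. Average the equation $b_j-\tilde b_j=\mathcal Lw$ at a fixed point in the middle of zone $j$. By (12), $|Q(b_j-\tilde b_j)|\le C\delta/\tau_0$ on $I$. Then (8) gives

$$B:=\max_j\sup_I|b_j-\tilde b_j|\le C(\delta/\tau_0+\tau_0^r)\le C\gamma^{1/2}d^{2r-1}.\tag{16}$$

**Step 4: an inequality for each front.** Fix $1\le j\le k$ and set

$$J=b_{j-1}-b_j,\qquad u=J(s_j-\tilde s_j),\qquad M=\sup_I|s_j-\tilde s_j|.$$

Then $\|u^{(r)}\|_\infty\le C$. Near this front, for times in $I$,

$$h=J\,[H(s_j-z)-H(\tilde s_j-z)]+O(B).\tag{17}$$

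Put $D=60d$ and $N_0=\lceil\Lambda/8\rceil$. Suppose the integer $N$ satisfies

$$1\le N\le N_0,\qquad NM\le d^{5/4}.\tag{18}$$

Take either kernel $g$ of Lemma 3, with its scale $\tau$, and a time $\bar t\in I$ with $\bar t-\operatorname{supp}g\subset I$. Center $E$ at $(\bar z,\bar t)$, where $\bar z=s_j(\bar t)$, and define

$$P(z,t)=E(z,t)\sum_{m\ge0}\frac{(z-\bar z)^{2m}}{(2m)!}\,g^{(m)}(\bar t-t).$$

By (7) and $\|g^{(m)}\|_\infty\le\|g^{(m+1)}\|_1$, the series converges with all derivatives for $|z-\bar z|<D/2$. Its sum solves the backward heat equation. For $|z-\bar z|\le15d=D/4$, we have $E=1+O(d)$ on the time support, and $\int|P(z,t)|\,dt\le C4^N$.

Choose a smooth cutoff $\theta(z)$ equal to one for $|z-\bar z|\le14d$ and zero for $|z-\bar z|\ge15d$, with $|\theta^{(m)}|\le Cd^{-m}$ for $m\le2$. On the time support of $P$, (12) gives $\mathcal L(\theta w)=\theta h+O(\delta/d^2)$. By (3), $\iint P\,\mathcal L(\theta w)=0$. Using (16) and (17), we obtain

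$$\Big|\int J(t)\int_{\tilde s_j(t)}^{s_j(t)}P\,dz\,dt\Big|\le C4^N(dB+\delta/d)\le C4^N\gamma^{1/2}d^{2r}\le C\tau^r.\tag{19}$$

The last inequality uses $4^{N_0}\gamma^{1/2}\le Ce^{-\Lambda/4}\le CN_0^{-2r}$ and $\tau\ge d^2/N_0^2$.

In the integral in (19), $|z-\bar z|\le\xi:=M+3LT\le Cd^{5/4}/N$. For this $\xi$, the right side of (7) is $O(d^{1/2})$. Define

$$u^*(t)=\sup_{t'\in I}\frac{|u(t')|}{(1+|t-t'|/\tau)^r}.$$

Replacing $P(z,t)$ by $g(\bar t-t)$ in (19) changes the integral by at most $Cd^{1/2}u^*(\bar t)$. Hence

$$|(g*u)(\bar t)|\le C\tau^r+Cd^{1/2}u^*(\bar t).$$

Now apply (8), using $\|g\|_\tau\le C$ and $u^*(t-\sigma)\le(1+|\sigma|/\tau)^ru^*(t)$. The result is

$$|u(t)|\le C\tau^r+Cd^{1/2}u^*(t).\tag{20}$$

This holds for $t\le t_*$ with the causal kernel, and for $t\le t_*-3rT$ with the two-sided kernel.

**Step 5: real time.** We may assume $M>0$. Take

$$N=\min\{N_0,\lfloor d^{5/4}/M\rfloor\}.$$

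By (11), $N\ge1$, so (18) holds. Use the causal kernel in (20), take the supremum over $I$, and absorb the last term. Since $|J|\ge\rho$, this gives $M\le CT^r$.

If $N<N_0$, then $N\ge d^{5/4}/(2M)$, so $T^r\le T\le Cd^{3/4}M$. This would give $M\le Cd^{3/4}M$, which is impossible for small $d$. Therefore $N=N_0$, and

$$M\le CT^r\le C(n^2\Lambda)^{-r}.\tag{21}$$

**Step 6: delayed time.** By Step 5, (18) holds with $N=N_0$. Use the two-sided kernel, so that $\tau=T/N$. Put

$$t_1=t_*-3rT,\qquad W(t)=1+N^r\big(1+(t_1-t)_+/\tau\big)^{-r},\qquad A=\sup_I|u|/W.$$

Since $W(t')\le(1+|t-t'|/\tau)^rW(t)$, we have $u^*\le AW$.

On $[t_1,t_*]$, (21) gives $|u|\le C\tau^rN^r\le C\tau^rW$. For $t\le t_1$, (20) gives $|u|\le C\tau^r+Cd^{1/2}AW$. Thus $A\le C\tau^r$. Finally, $W\le2$ for $t\le t_1-T$, so

$$|s_j(t)-\tilde s_j(t)|\le C(n\Lambda)^{-2r}\qquad\text{for } t\le t_*-(3r+1)T.\tag{22}$$

Here $(3r+1)T\le C_0/(n^2\Lambda)$ for a suitable $C_0$.

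**Step 7: conclusion.** For $t\in I$,

$$\|h(\cdot,t)\|_2^2\le\pi B^2+C\sum_j|s_j(t)-\tilde s_j(t)|.$$

By (16), $B^2\le C\gamma d^{2r}\le C(n\Lambda)^{-2r}$. Take $t_*=\ell$, or any sufficiently large finite $t_*$ if $\ell=\infty$. Lemma 1, together with (21) and (22), proves both upper bounds in (a).

For (b), use only $n'=\lfloor\delta^{-1/(2r+1)}\rfloor$ equally spaced sensors. Then $n_0\le n'\le n$, and (a) gives a real-time error at most $C(n')^{-r}\le C\delta^{r/(2r+1)}$. ∎

**Corollary 1.** Under Assumption 1, with $n\ge n_0$ equally spaced noise-free sensors, the estimator (6) with $\ell=0$ satisfies $\|\hat f(\cdot,t)-f(\cdot,t)\|_2\to0$.

**Proof.** Neither (6) nor $n_0$ depends on $\delta$. Apply Theorem 1(a) and let $\delta\to0$. ∎

## V. Comparison on the heat rod

The rod in [1] has $a_1=0$ and $a_3=-2$. Its Heaviside source equals $2H(\pi/4-z)$ after switching on, and this profile belongs to $\mathcal F$ when $L\ge2$ and $\rho\le\pi/4$. Its modal coefficients are proportional to $(1-\cos(j\pi/4))/j$. The Ideal RMSE therefore has order $m^{-1/2}$, and the rank condition in [1] forces $m\le n$.

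The observer of [1] is affine in the output. The following standard width argument (compare [11]) shows that no other choice of basis, gains, learning rate or placement improves its worst-case order.

**Proposition 1.** Every estimator that is affine in the $n$ outputs has worst-case ultimate error at least $\rho/(4\sqrt n)$ on $\mathcal F$, even when $\delta=0$ and $\ell=\infty$.

**Proof.** Start the stationary sources $f_m=\rho H(1+m/(2n)-z)$, $0\le m\le2n$, in their steady states. Their outputs are constant vectors in $\mathbb R^n$. At each time, the differences of their estimates therefore lie in a subspace of dimension at most $n$.

The $2n$ functions $f_m-f_{m-1}$ are orthogonal, each with squared norm $\rho^2/(2n)$. Their squared distances from that subspace sum to at least $\rho^2/2$, so one distance is at least $\rho/(2\sqrt n)$. Thus, at each time, one of these finitely many sources has error at least $\rho/(4\sqrt n)$. ∎

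Table I illustrates the bounds for Lipschitz fronts and levels.

**Table I.** Worst-case ultimate error for $r=1$ and $n\ge n_0$.

| Estimator | $\delta=n^{-4}$ | $\delta=0$ |
|---|---|---|
| Any affine estimator, including [1] | $\ge cn^{-1/2}$ | $\ge cn^{-1/2}$ |
| Best real-time estimator | $\asymp1/(n\sqrt{\ln n})$ | $0$ |
| Best estimator with delay at least $C_0/(n^2\ln n)$ | $\asymp1/(n\ln n)$ | $0$ |

**Remark 2.** The constant $n_0$ has not been optimized, so no upper bound is claimed for the two to four sensors simulated in [1]. The minimization (6) is nonconvex, and no claim is made about its computational cost.

## VI. Conclusion

For step sources with separated, $r$ times differentiable fronts in system (1), the best ultimate identification error has been determined up to constants, for sufficiently many sensors and small bounded noise. The truncation error of modal observers is not a limit on identification itself. Equally spaced sensors are optimal in order, and a delay of order $1/(n^2\Lambda)$ improves the best real-time error by the factor $\Lambda^{r/2}$. An efficient recursive estimator with these rates remains to be found.

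## Appendix

**Proof of Lemma 2.** Rescale to $d=1$ and the time interval $[0,1]$. Subtract the solution with the same values at $\zeta=\pm1$ and zero initial data, which is bounded by $\eta$. The remainder is

$$\sum_{m\ge1}c_me^{-\nu_mt}\cos(\sqrt{\nu_m}\,\zeta),\qquad\nu_m=\pi^2(m-\tfrac12)^2,$$

with $(c_m)$ square summable. Its trace at $\zeta=0$ converges in $L^2(0,1)$ and is bounded by $2\eta$.

We use the classical estimate for real exponentials [12]. If $0<\nu_1<\nu_2<\cdots$ have gaps bounded below and $\sum1/\nu_m<\infty$, then for every $\varepsilon>0$,

$$|c_m|\le C_\varepsilon e^{\varepsilon\nu_m}\Big\|\sum_lc_le^{-\nu_lt}\Big\|_{L^2(0,1)}.$$

Taking $\varepsilon=1/2$ gives $\sum|c_m|e^{-\nu_m}\le C\eta$. ∎

**Proof of Lemma 3.** Put $\lambda_i=D^2/(N+i)^2$ for $i\ge1$, so that $\sum\lambda_i\le T$. As in [13, Theorem 1.3.5], let $g_0$ be the infinite convolution of the uniform densities on $[0,\lambda_i]$. It is smooth and supported in $[0,T]$. Differentiating each of the first $m$ factors once gives $\|g_0^{(m)}\|_1\le\prod_{i\le m}(2/\lambda_i)$. This is the causal kernel.

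For the two-sided kernel, fix a nonzero Schwartz function $\varphi\ge0$ whose Fourier transform is supported in $[-\frac12,\frac12]$. The derivatives of $\omega^l\hat\varphi(\omega)$ up to order $r+2$ are bounded uniformly in $l$. Hence $\int(1+|t|)^r|\varphi^{(l)}|\,dt\le C$ for all $l$.

Let $\chi=\mathbf 1_{[-2T,2T]}*g_0$. It equals one on $[-T,T]$, is supported in $[-3T,3T]$, and satisfies $\|\chi^{(m)}\|_\infty\le\prod_{i\le m}(2/\lambda_i)$. With $\tau=T/N$, define

$$g(t)=c_*\tau^{-1}\varphi(t/\tau)\chi(t),$$

where $c_*$ normalizes the integral. Then $1/c_*\ge\int_{-1}^1\varphi>0$. Since $1/\tau\le1/\lambda_i$, Leibniz's rule gives

$$\|g^{(m)}\|_\tau\le C\prod_{i=1}^m\frac{3(N+i)^2}{D^2}\qquad(m\ge0).$$

The causal kernel satisfies the same bound. Since $(2m)!\ge(m!)^2$, the left side of (7) is at most

$$C\sum_{m\ge1}\left[\binom{N+m}{m}\Big(\frac{2\xi}{D}\Big)^m\right]^2\le C\left[(1-2\xi/D)^{-N-1}-1\right]^2.\qquad∎$$
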